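# Approximate Bidirectional Language Modelling: A Product Law for Lookahead and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisequential decompositions can represent a language model with exponentially fewer states than sequential transducers. We ask how large their advantage is when the target is a hidden Markov model with positive matrices and only an approximation is required. For $d$ hidden states, we construct a consistent language model with an $m$-state encoder and an $n$-state generator whose Kullback–Leibler divergence per token is $O\big((mn)^{-2/(d-1)}\big)$. Thus, the errors of the two passes multiply. We then prove a matching worst-case lower bound, over alphabets that grow with $mn$, for every unambiguous transducer with $mn$ states. Over each fixed alphabet with more than $2^{d-1}$ letters, the same bound holds up to logarithmic factors for almost every model in an explicit open set, provided that the mean word length is at least a large multiple of $\log(mn)$. On these models, bidirectionality reduces the total number of states to essentially its square root, and no further.

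## 1 Introduction

Shopov and Gerdjikov (2024) obtain consistent bidirectional language models from the *bisequential decompositions* of Elgot and Mezei (1965). An encoder reads a word from right to left, and a generator reads the encoder's output from left to right and computes a probability. The resulting *rational language models* strictly contain the sequential ones and can be exponentially more concise. The same authors also determine the least number of encoder states that an exact representation of a positive rational language model requires.

These results concern exact representation, and their witnesses remember individual letters perfectly. Language models, however, are evaluated by their log-loss, and many sources forget their past gradually. The basic example is a hidden Markov model with positive matrices. For such a source, the exact theory offers no gain in expressivity: if its language model is rational, then it is already sequential (Proposition 2.1). It is therefore natural to ask how much lookahead helps to *approximate* it.

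The unidirectional method is well known. One rounds the posterior distribution of the $d$ hidden states to one of $n$ values (Marzen and Crutchfield, 2017; Feng and Meng, 2026), which gives an excess log-loss of order $n^{-2/(d-1)}$ per token. Lower bounds for unidirectional predictors do not settle our question, because the state of a bidirectional model depends on the very letters that are being predicted.

We show that an encoder with $m$ states and a generator with $n$ states achieve a loss of order $(mn)^{-2/(d-1)}$ (Theorem 3.1). For $m=n$, this doubles the unidirectional exponent. The construction runs two independent coarse filters, one in each direction, and combines them so that their first-order errors cancel.

We then show that this is the limit. In the worst case, every unambiguous transducer with $N$ states incurs a loss of order $N^{-2/(d-1)}$, however it uses the future (Theorem 4.1). This determines the trade-off between $m$ and $n$ up to a constant factor. It also shows that no standard encoder, of any size, lets a normalised generator beat the unidirectional rate. Finally, the bound extends, up to logarithmic factors and for long words, to almost every model in an explicit open set over a fixed alphabet (Theorem 4.2).

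## 2 Hidden Markov Language Models

We follow the notation of Shopov and Gerdjikov (2024). A *language model* over an alphabet $\Sigma$ is a probability distribution over $\Sigma^*$. We write $\alpha_{\le t}$, $\alpha_{>t}$ and $\alpha^\top$ for a prefix, a suffix and the reverse of a word $\alpha$.

Throughout, $d\ge2$ and $k\coloneqq d-1$. We denote by $\Delta$ the set of probability row vectors in $\mathbb R^d$, by $u\in\Delta$ the uniform vector and by $\mathbf 1$ the column of ones. Logarithms are natural and norms are Euclidean.

### 2.1 Positive Models

**Definition 2.1.** A *positive hidden Markov model (HMM)* with $d$ states is a family $A=(A_a)_{a\in\Sigma}$ of $d\times d$ matrices with positive entries whose sum is row-stochastic. For $\kappa\in(0,1)$, it is *$\kappa$-positive* if the least entry of each $A_a$ is at least $\kappa$ times the greatest entry of that matrix.

Every positive HMM is $\kappa$-positive for some $\kappa$. The condition does not prevent letters from being rare.

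Let $\pi\in\Delta$ be the stationary vector of $\sum_aA_a$, and put
$$A_\alpha\coloneqq A_{\alpha_1}\cdots A_{\alpha_{|\alpha|}},\qquad p(\alpha)\coloneqq\pi A_\alpha\mathbf 1 .$$
Then $p$ is a probability distribution on each $\Sigma^t$.

**Definition 2.2.** The language model of $A$ with *stopping probability* $\tau\in(0,1)$ is
$$\mathbb P_{A,\tau}(\alpha)\coloneqq\tau(1-\tau)^{|\alpha|}p(\alpha).$$
The *loss* of a language model $\mathbb Q$ with respect to $\mathbb P=\mathbb P_{A,\tau}$ is
$$\mathcal L(\mathbb P,\mathbb Q)\coloneqq\tau D(\mathbb P\,\|\,\mathbb Q)=\tau\sum_{\alpha\in\Sigma^*}\mathbb P(\alpha)\log\frac{\mathbb P(\alpha)}{\mathbb Q(\alpha)}.$$

Counting the end marker, a word has $1/\tau$ tokens on average. Hence, $\mathcal L$ is the excess log-perplexity of $\mathbb Q$.

**Definition 2.3.** The *forward belief* $x(\alpha)\in\Delta$ and the *backward belief* $y(\beta)\in\Delta$ are
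$$x(\alpha)\coloneqq\frac{\pi A_\alpha}{p(\alpha)},\qquad y(\beta)_i\coloneqq\frac{\pi_i\,(A_\beta\mathbf 1)_i}{p(\beta)}.$$

A prefix and a suffix interact only through their beliefs. Indeed, with $\langle x,y\rangle\coloneqq\sum_ix_iy_i/\pi_i$, we have
$$p(\alpha\beta)=p(\alpha)\,p(\beta)\,\langle x(\alpha),y(\beta)\rangle.\tag{1}$$

### 2.2 Finite-State Representations

A *sequential transducer* is a deterministic finite automaton with initial, transition and final outputs. The outputs are either words, which are concatenated, or numbers in $[0,1]$, which are multiplied.

**Definition 2.4.** An *$(m,n)$-decomposition* of a language model $\mathbb Q$ consists of an alphabet $\Gamma$ and two sequential transducers:

(i) an *encoder* $\mathcal T_\eta$ from $\Sigma^*$ to $\Gamma^*$ with at most $m$ states;

(ii) a *generator* $\mathcal T_g$ from $\Gamma^*$ to $[0,1]$ with at most $n$ states.

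They must satisfy $\mathbb Q(\alpha)=[\![\mathcal T_g]\!](\eta(\alpha))$, where $\eta(\alpha)\coloneqq[\![\mathcal T_\eta]\!](\alpha^\top)^\top$.

These are the representations of bisequential decompositions whose sizes Shopov and Gerdjikov (2024, Section 4.3) compare. A language model is *rational* if it has one. For exact representation of positive HMMs, they add no expressivity (see Appendix B for a proof).

**Proposition 2.1.** *If $A$ is a positive HMM and $\mathbb P_{A,\tau}$ is rational, then $\mathbb P_{A,\tau}$ is sequential.*

## 3 Bisequential Approximations

In this section, we show that lookahead nevertheless helps with approximation.

### 3.1 Motivating Example

Consider two-letter words whose letters are numbers $x,y$ from a fine grid in $[0,1]$. Suppose that the log-probability of a word is the product $xy$ plus a constant. A sequential transducer with $O(n)$ states can remember a rounding $\hat x$ of the first letter and use $\hat xy$. Its error is $O(1/n)$.

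Now let an encoder with $O(m)$ states attach a rounding $\hat y$ of the second letter to the first. On the first letter, the generator knows $x$ and $\hat y$, so it can contribute $(x-\hat x)\hat y$. On the second, it contributes $\hat xy$ as before. The error becomes
$$xy-(x-\hat x)\hat y-\hat xy=(x-\hat x)(y-\hat y)=O\big(1/(mn)\big).$$

### 3.2 Conciseness of Approximations

For an HMM, this cancellation has to occur at every position simultaneously, and the result has to be normalised. Both can be achieved (see Appendix C for a proof).

**Theorem 3.1.** *There is a constant $C=C(d,\kappa)$ with the following property. Let $A$ be a $\kappa$-positive HMM with $d$ states over any alphabet, let $\tau\in(0,1)$ and let $m,n\ge1$. Then some language model $\mathbb Q$ with an $(m,n)$-decomposition satisfies*
$$\mathcal L(\mathbb P_{A,\tau},\mathbb Q)\le C\,(mn)^{-2/k}$$
*and, for every word $\alpha$,*
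$$\left|\log\frac{\mathbb P_{A,\tau}(\alpha)}{\mathbb Q(\alpha)}\right|\le C\,(mn)^{-1/k}\,(|\alpha|+1).$$
*Moreover, $\mathbb Q$ can be sampled exactly, from left to right, by a Markov chain with at most $mn$ non-terminal states.*

Intuitively, the encoder announces the approximate backward belief of the remaining suffix. Once it has been announced, the forward belief can influence the suffix only through the small residual uncertainty in the backward belief. The generator's rounding error is therefore multiplied by that of the encoder.

## 4 Limitations of Rational Language Models

A decomposition need not track beliefs, and its encoder may emit arbitrary words over an arbitrary alphabet. In this section, we show that this freedom does not improve the rate of Theorem 3.1.

### 4.1 Unambiguous Transducers

**Definition 4.1.** An *unambiguous transducer* is a nondeterministic finite automaton with initial, transition and final outputs in $(0,1]$ in which every word has at most one successful run. It maps a word to the product of the outputs on that run, or to $0$ if there is none.

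Recall that a *standard latent decomposition* of $\mathbb Q$ (Shopov and Gerdjikov, 2024, Definitions 5.1 and 5.2) has the form $\mathbb Q(\alpha)=g(\eta(\alpha))$. Here, $\eta$ is any function that annotates each letter with a feature from a finite set, and $g$ is a sequential function whose support lies in the image of $\eta$. Unlike the generator in Definition 2.4, this $g$ is itself a language model.

**Proposition 4.1.** *A language model is realised by an unambiguous transducer with at most $N$ states if it has*

*(i) an $(m,n)$-decomposition with $mn\le N$; or*

*(ii) a standard latent decomposition whose generator has at most $N$ states.*

For a proof, see Appendix D.1.

### 4.2 Worst-Case Models

**Theorem 4.1.** *For all $d\ge2$ and $\kappa\in(0,1)$, there are $c,C>0$ with the following property. For each $N\ge1$, there is a $\kappa$-positive HMM $A$ with $d$ states and at most $CN^2$ letters such that*
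$$\mathcal L(\mathbb P_{A,\tau},\mathbb Q)\ge c\,N^{-2/k}$$
*for every $\tau\le1/2$ and every language model $\mathbb Q$ realised by an unambiguous transducer with at most $N$ states.*

The proof is in Appendices D.2–D.4. At each position, the states partition the pairs of a prefix and a suffix into $N$ rectangles, and $\mathbb Q$ treats the two sides of a rectangle as independent. A rectangle may be thin on one side and wide on the other, and it may make a different choice in each coordinate. A determinant inequality shows that none of these choices gains more than a constant factor.

Together, Theorems 3.1 and 4.1 and Proposition 4.1 give the following.

**Corollary 4.1.** *Fix $d\ge2$, $\kappa\in(0,1)$ and $\tau\le1/2$. In the worst case over the $\kappa$-positive HMMs with $d$ states and arbitrary alphabets, the optimal loss of an $(m,n)$-decomposition is $\Theta\big((mn)^{-2/k}\big)$. As $\varepsilon\to0$, the worst-case numbers of states needed for loss $\varepsilon$ are as follows.*

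| Representation | States |
|---|---|
| Sequential transducer | $\Theta(\varepsilon^{-k/2})$ |
| Unambiguous transducer | $\Theta(\varepsilon^{-k/2})$ |
| Generator of a standard latent decomposition, with any encoder | $\Theta(\varepsilon^{-k/2})$ |
| Encoder plus generator of a bisequential decomposition | $\Theta(\varepsilon^{-k/4})$ |

The first three upper bounds are the case $m=1$ of Theorem 3.1, in which $\mathbb Q$ is sequential. The last is the case $m=n$.

### 4.3 Typical Models

The model in Theorem 4.1 depends on $N$. We now show that a single HMM over a fixed alphabet can be hard at every scale, and that this is typical within an open set.

For a positive HMM, let $f_a(x)\coloneqq xA_a/(xA_a\mathbf 1)$ be the belief update, and let $p_a\coloneqq\max_i(A_a\mathbf 1)_i$. Let $\sigma_a$ and $\Lambda_a$ be the infimum and the supremum of
$$\frac{\|f_a(x)-f_a(x')\|}{\|x-x'\|}$$
over distinct $x,x'\in\Delta$. The *reversal* $\tilde A$ is the positive HMM given by $(\tilde A_a)_{ij}\coloneqq\pi_j(A_a)_{ji}/\pi_i$.

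**Definition 4.2.** A positive HMM is *forward-rich* if $0<\sigma_a\le\Lambda_a<1/2$ for all $a\in\Sigma$ and
$$\sum_{a\in\Sigma}p_a^2\,\sigma_a^{-k}<1 .$$
It is *rich* if both it and its reversal are forward-rich.

The rich HMMs form an open set, which is non-empty whenever $|\Sigma|>2^k$ (see Appendix D.5). For two hidden states, three letters suffice.

**Theorem 4.2.** *Fix $d\ge2$ and $\Sigma$. For Lebesgue-almost every rich HMM $A$, there are $c,C,\tau_0>0$ such that*
$$\mathcal L(\mathbb P_{A,\tau},\mathbb Q)\ge c\,\frac{N^{-2/k-C\tau}}{(\log N)^{13}}$$
*for all $N\ge2$, all $\tau\le\tau_0$ and every language model $\mathbb Q$ realised by an unambiguous transducer with at most $N$ states.*

If, in addition, $\tau\le1/\log N$, then $N^{-C\tau}\ge e^{-C}$. Thus, for each of these HMMs, Theorem 3.1 is optimal up to logarithmic factors once the mean word length is a sufficiently large multiple of $\log(mn)$.

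## 5 Conclusion

For positive hidden Markov models, the lookahead of the encoder multiplies the memory of the generator. In the worst case, the optimal loss depends, up to a constant factor, only on the product of their sizes. Consequently, a bisequential decomposition saves a square root in the total number of states, whereas the normalised generator of a standard decomposition needs as many states, in order of magnitude, as a unidirectional model.

## Limitations

Our constants depend on $d$ and $\kappa$, and we do not treat matrices with zero entries. In particular, nothing here conflicts with the exponential separation of Shopov and Gerdjikov (2024).

As in that paper, size means the number of states. The generator of Theorem 3.1 reads $O(m|\Sigma|)$ distinct letters, so an explicit table of its outputs has $O(mn|\Sigma|)$ entries. The lower bounds do not cover ambiguous transducers or non-standard latent decompositions with unrestricted encoders.

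Theorem 4.1 needs a growing alphabet. Theorem 4.2 applies only to rich HMMs, loses logarithmic factors, and determines the exponent for fixed $\tau$ only up to $O(\tau)$.

## A Related Work

The distribution of the forward belief was introduced by Blackwell (1957). Marzen and Crutchfield (2017) bound the number of approximately predictive features in terms of its dimension. Feng and Meng (2026) show, for the HMMs that they consider, that $\frac{d-1}{2}\log_2(T/\varepsilon)+O(1)$ bits of recursively updated memory suffice for total divergence $\varepsilon$ over $T$ steps. This is the exponent of our case $m=1$, for which we claim no novelty. Suresh et al. (2019) minimise the divergence from a source over the weights of a given automaton. In these approaches, the state is determined by the past.

Bidirectional devices have been studied under exact representation (Gerdjikov, 2018; Shopov and Gerdjikov, 2024). We know of no earlier trade-off between the two state counts of a bisequential approximation, and no earlier matching lower bound for transducers whose state may depend on the future.

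Several ideas in our proofs come from elsewhere. Filter stability via Birkhoff's contraction is standard (Atar and Zeitouni, 1997). Cancellation of first-order errors is familiar from the Bethe approximation (Yedidia et al., 2005) and from doubly robust estimation (Chernozhukov et al., 2018). Rectangle partitions are the usual tool for unambiguous automata (see Göös et al., 2022), and our volume argument is a two-sided form of the one used in quantisation theory (Zador, 1982).

Appendix D.5 uses the method of random translations of Falconer (1988), whose threshold $1/2$ is due to Solomyak (1998). Parameter-dependent measures, including Blackwell's, are treated on the line by Bárány et al. (2022). We use the same principle of freezing the measure on small sets of parameters, and prove the finite-scale estimate that we need in every dimension.

## B Hidden Markov Language Models

This appendix collects the basic estimates. Until Appendix D.5, $A$ is $\kappa$-positive, and $c,C$ denote positive constants that depend only on $d$ and $\kappa$ and may change from line to line. Put $b\coloneqq\log(1/\kappa)$.

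The *Hilbert distance* between positive vectors is
$$h(v,v')\coloneqq\max_i\log\frac{v_i}{v'_i}-\min_i\log\frac{v_i}{v'_i}.$$
It is a pseudometric that is invariant under positive scaling. The condition $h(v,v')\le s$ is equivalent to the linear inequalities $v_iv'_j\le e^sv_jv'_i$. Hence, closed balls are closed under convergent sums.

The theorem of Birkhoff (1957) states that multiplication by a positive matrix $M$, on either side, contracts $h$ by the factor $\tanh(\Theta/4)$, where $\Theta=\max\log\frac{M_{ij}M_{i'j'}}{M_{ij'}M_{i'j}}$. For $M=A_a$, we have $\Theta\le2b$, so the factor is at most
$$\chi\coloneqq\frac{1-\kappa}{1+\kappa}<1.$$

Let $\mathcal K$ be the set of positive vectors whose least entry is at least $\kappa$ times their greatest. It has $h$-diameter at most $2b$. It contains $\mathbf 1$, all products of a positive vector with some $A_a$, and $\pi=\sum_a\pi A_a$. In particular, the entries of $\pi$ and of $x(\alpha)$ are at least $\kappa/d$. Therefore,
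$$\kappa/d\le\langle x,y\rangle\le d/\kappa\qquad\text{whenever }x,y\in\Delta\text{ and }\min_ix_i\ge\kappa/d.\tag{2}$$

*Proof of Proposition 2.1.* By (1) and (2), for all words $\alpha,\beta,\gamma$,
$$\frac{\mathbb P_{A,\tau}(\gamma\alpha)}{\mathbb P_{A,\tau}(\gamma\beta)}\le\frac{d^2}{\kappa^2}\cdot\frac{\mathbb P_{A,\tau}(\alpha)}{\mathbb P_{A,\tau}(\beta)}.$$
Hence, for each bound on $|\alpha|+|\beta|$, these ratios are bounded uniformly in $\gamma$. A rational function into $(0,1]$ with this property is sequential (Mohri, 1997; Shopov and Gerdjikov, 2024, Theorem C.7). □

The next inequality is the source of the product law.

**Lemma B.1.** *For positive rows $x,x'$ and positive columns $v,v'$,*
$$\left|\log\frac{(xv)(x'v')}{(xv')(x'v)}\right|\le\frac14\,h(x,x')\,h(v,v').$$

*Proof.* Put $\xi_i\coloneqq\log(x_i/x'_i)$, $\zeta_i\coloneqq\log(v_i/v'_i)$ and
$$F(s,t)\coloneqq\log\sum_ix'_iv'_i\,e^{s\xi_i+t\zeta_i}.$$
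The logarithm in the statement equals
$$F(1,1)-F(1,0)-F(0,1)+F(0,0)=\int_0^1\!\!\int_0^1\partial_s\partial_tF\,ds\,dt .$$
The integrand is the covariance of $\xi_i$ and $\zeta_i$ when $i$ is drawn proportionally to the summands in $F(s,t)$. A standard deviation is at most half the length of the range, and the two ranges have lengths $h(x,x')$ and $h(v,v')$. The Cauchy–Schwarz inequality completes the proof. □

## C Bisequential Approximations

In this appendix, we prove Theorem 3.1. Write $\mathbb P\coloneqq\mathbb P_{A,\tau}$.

### C.1 The Two Filters

The coordinates $\big(\log(v_i/v_d)\big)_{i\le k}$ map $\mathcal K$ into $[-b,b]^k$. Divide this cube into $\lfloor n^{1/k}\rfloor^k\le n$ equal cells, and choose a representative from $\mathcal K$ for every cell that the image meets. Let $[v]_n$ be the representative of the cell of $v\in\mathcal K$. Then
$$h(v,[v]_n)\le\frac{4b}{\lfloor n^{1/k}\rfloor}\le(1-\chi)\,e_n,\qquad\text{where }e_n\coloneqq\frac{8b\,n^{-1/k}}{1-\chi}.$$

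Define rows $l(\alpha)$ and columns $r(\beta)$ recursively. On the empty word, they equal $[\pi]_n$ and $r_{\mathrm{end}}\coloneqq[\mathbf 1]_m$, respectively. Otherwise,
$$l(\alpha a)\coloneqq[l(\alpha)A_a]_n,\qquad r(a\beta)\coloneqq[A_a\,r(\beta)]_m .$$
Induction with Birkhoff's theorem and the triangle inequality gives
$$h\big(\pi A_\alpha,l(\alpha)\big)\le e_n,\qquad h\big(A_\beta\mathbf 1,r(\beta)\big)\le e_m.\tag{3}$$
Let $Q_g$ and $Q_\eta$ be the sets of values of $l(\cdot)$ and $r(\cdot)$. They have at most $n$ and $m$ elements.

### C.2 The Decomposition

Put $B_a\coloneqq(1-\tau)A_a$, so that $\mathbb P(\alpha)=\tau\,\pi B_\alpha\mathbf 1$. For $r\in Q_\eta$, define the positive column
$$\rho_r\coloneqq\sum_{\beta:\ r(\beta)=r}\tau B_\beta\mathbf 1 .$$
These columns sum to $\mathbf 1$. The *options at $r$*, and their columns, are the following:

(i) each pair $o=(a,r')\in\Sigma\times Q_\eta$ with $[A_ar']_m=r$, with $v_o\coloneqq B_a\rho_{r'}$;

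(ii) if $r=r_{\mathrm{end}}$, the option $o=\mathrm{stop}$, with $v_o\coloneqq\tau\mathbf 1$.

Each option belongs to exactly one $r$. Splitting the sum that defines $\rho_r$ shows that $\rho_r$ is the sum of $v_o$ over the options at $r$. Moreover, $\rho_r$ and each such $v_o$ are sums of positive multiples of columns $A_\beta\mathbf 1$ with $r(\beta)=r$. By (3), both lie in the ball of radius $e_m$ around $r$, and so
$$h(v_o,\rho_r)\le2e_m.\tag{4}$$

Let $\Gamma$ be the disjoint union of $Q_\eta$ and $\Sigma\times Q_\eta$. The encoder has states $Q_\eta$ and starts in $r_{\mathrm{end}}$ with empty output. On reading $a$ in state $r'$, it outputs $(a,r')$ and moves to $[A_ar']_m$. Its final output in state $r$ is the letter $r$. Hence, for a word $\alpha$ of length $L$, with $r_t\coloneqq r(\alpha_{>t})$,
$$\eta(\alpha)=r_0\,(\alpha_1,r_1)\cdots(\alpha_L,r_L).$$

The generator has states $Q_g$ and starts in $[\pi]_n$ with output $1$. In state $l$, it acts as follows:

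(i) on a letter $r\in Q_\eta$, it stays in $l$ and outputs $\pi\rho_r$;

(ii) on a letter $o=(a,r')$, which is an option at some $r$, it moves to $[lA_a]_n$ and outputs $lv_o/(l\rho_r)$;

(iii) its final output is $lv_{\mathrm{stop}}/(l\rho_{r_{\mathrm{end}}})$.

All of these outputs lie in $[0,1]$.

Put $o_t\coloneqq(\alpha_{t+1},r_{t+1})$ for $t<L$ and $o_L\coloneqq\mathrm{stop}$. Put also $l_t\coloneqq l(\alpha_{\le t})$ and $x_t\coloneqq\pi B_{\alpha_{\le t}}$. The function $\mathbb Q$ computed by the decomposition and the target $\mathbb P$ are then
$$\mathbb Q(\alpha)=\pi\rho_{r_0}\prod_{t=0}^{L}\frac{l_tv_{o_t}}{l_t\rho_{r_t}},\qquad\mathbb P(\alpha)=\pi\rho_{r_0}\prod_{t=0}^{L}\frac{x_tv_{o_t}}{x_t\rho_{r_t}}.\tag{5}$$
The second product telescopes because $x_tv_{o_t}=x_{t+1}\rho_{r_{t+1}}$ for $t<L$.

### C.3 Consistency and Accuracy

*Proof of Theorem 3.1.* Consider the following Markov chain on $Q_g\times Q_\eta$. It starts in $([\pi]_n,r)$ with probability $\pi\rho_r$. In $(l,r)$, it chooses an option $o$ at $r$ with probability $lv_o/(l\rho_r)$. It halts on $\mathrm{stop}$, and on $(a,r')$ it emits $a$ and moves to $([lA_a]_n,r')$.

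From every $(l,r)$, the chain can halt by emitting a word $\beta$ with $r(\beta)=r$. Since it is finite, it halts almost surely. Backward induction shows that a halting trajectory that emits $\alpha$ has second components $r(\alpha_{>t})$. Thus, each word has exactly one trajectory, and its probability is $\mathbb Q(\alpha)$. This proves that $\mathbb Q$ is a language model and provides the sampler.

By Lemma B.1, (3) and (4), every option $o$ at $r_t$ satisfies
$$\left|\log\frac{x_tv_o}{x_t\rho_{r_t}}-\log\frac{l_tv_o}{l_t\rho_{r_t}}\right|\le\varepsilon\coloneqq\frac{e_ne_m}{2}\le C(mn)^{-1/k}.\tag{6}$$
Together with (5), this proves the bound for individual words.

Now draw $\alpha$ from $\mathbb P$. Given $|\alpha|\ge t$, the prefix $\alpha_{\le t}$ and $r_t$, the probability that $o_t=o$ is $x_tv_o/(x_t\rho_{r_t})$. Let $Z_t$ be the logarithm of the $t$-th factor of $\mathbb Q$ in (5) divided by that of $\mathbb P$. Conditionally, $\mathbb E\,e^{Z_t}=1$ and, by (6), $|Z_t|\le\varepsilon$. Hoeffding's lemma gives $1\le\exp(\mathbb EZ_t+\varepsilon^2/2)$, that is, $-\mathbb EZ_t\le\varepsilon^2/2$. Therefore,
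$$D(\mathbb P\,\|\,\mathbb Q)\le\sum_{t\ge0}(1-\tau)^t\,\frac{\varepsilon^2}{2}=\frac{\varepsilon^2}{2\tau},$$
and so $\mathcal L(\mathbb P,\mathbb Q)\le\varepsilon^2/2$. □

## D Limitations of Rational Language Models

### D.1 From Decompositions to Unambiguous Transducers

*Proof of Proposition 4.1.* (i) Take as states the pairs $(l,r)$ of a generator state and an encoder state. Suppose that the encoder moves from $r'$ to $r$ on $a$ with output $\gamma$, and that the generator moves from $l$ to $l'$ on $\gamma^\top$ with output $w$. Then add a transition from $(l,r)$ to $(l',r')$ on $a$ with output $w$.

A pair $(l,r)$ is initial if the generator reaches $l$ by reading the reversed final output of $r$. Its initial output is what the generator accumulates in doing so. A pair $(l,r)$ is final if $r$ is the initial state of the encoder. Its final output is what the generator accumulates from $l$ by reading the reversed initial output of the encoder and stopping.

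Discard everything with output $0$. In a successful run, the second components are determined from right to left, and then the first components are determined from left to right. The product of the outputs is $\mathbb Q(\alpha)$.

(ii) Discard the zero outputs and useless states of the generator, and erase the features from its transitions. The only word in the support of $g$ that can project to $\alpha$ is $\eta(\alpha)$. Hence, the result is unambiguous and realises $\mathbb Q$. □

### D.2 Information Lost at One Position

Let $T\coloneqq\{\xi\in\mathbb R^d\mid\sum_i\xi_i=0\}$, and identify $T$ with $\mathbb R^k$ through an orthonormal basis.

**Definition D.1.** Let $\mu$ be a distribution on a countable set and $z$ a map from that set to $\Delta$. A subset $G$ is *$(K,\delta)$-diffuse for $(\mu,z)$* if $\mu\big(G\cap z^{-1}(B)\big)\le K\delta^k$ for every ball $B$ of radius $\delta$.

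**Lemma D.1.** *Let $\mu$ be the distribution $p$ on $\Sigma^t$ and let $\nu\coloneqq\mathbb P_{A,\tau}$. Let $(U,V)$ have the joint law*
$$J(\alpha,\beta)\coloneqq\mu(\alpha)\,\nu(\beta)\,\langle x(\alpha),y(\beta)\rangle .$$
*Suppose that $\delta\le1$ and that $G$ and $G'$ are $(K,\delta)$-diffuse for $(\mu,x)$ and $(\nu,y)$, respectively. Partition $\Sigma^t\times\Sigma^*$ into at most $N$ rectangles $X\times Y$, and let $S$ be the rectangle that contains $(U,V)$. Then*
$$I(U;V\mid S)\ge c\,\big(\mu(G)\nu(G')\big)^3\,(K^2N)^{-2/k}-C\delta^2 .$$

*Proof.* **Step 1: one rectangle.** Fix a non-empty rectangle $X\times Y$. Let $\bar x$ and $H_X$ be the mean and the covariance matrix, on $T$, of $x$ under $\mu(\cdot\mid X)$. Define $\bar y$ and $H_Y$ likewise, and put $w\coloneqq\langle\bar x,\bar y\rangle$.

With respect to $\mu(\cdot\mid X)\times\nu(\cdot\mid Y)$, the law $J(\cdot\mid X\times Y)$ and the product of its marginals have the densities
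$$\varphi=\frac{\langle x,y\rangle}{w},\qquad\psi=\frac{\langle x,\bar y\rangle\langle\bar x,y\rangle}{w^2}.$$
Both are at most $C$ by (2). Since the divergence dominates the squared Hellinger distance, the mutual information on the rectangle is at least
$$\mathbb E(\sqrt\varphi-\sqrt\psi)^2\ge c\,\mathbb E(\varphi-\psi)^2 .$$
With $\xi\coloneqq x-\bar x$ and $\zeta\coloneqq y-\bar y$, expansion gives
$$w(\varphi-\psi)=\langle\xi,\zeta\rangle-\frac{\langle\xi,\bar y\rangle\langle\bar x,\zeta\rangle}{w}.$$
The right-hand side is a bilinear form on $T\times T$. Let $M$ be its matrix.

The form is non-degenerate. Indeed, it equals $\langle\xi',\zeta\rangle$, where $\xi'\coloneqq\xi-\langle\xi,\bar y\rangle\bar x/w$ satisfies $\langle\xi',\bar y\rangle=0$. If it vanishes for all $\zeta\in T$, then $\xi'=0$, because $T$ and $\bar y$ span $\mathbb R^d$. So $\xi\in T$ is a multiple of $\bar x$, and hence $\xi=0$.

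The triple $(\pi,\bar x,\bar y)$ lies in the compact subset of $\Delta^3$ on which the entries of the first two vectors are at least $\kappa/d$. By continuity, $\|M\|\le C$ and $|\det M|\ge c$. Since $J(X\times Y)\ge c\,\mu(X)\nu(Y)$, summing over the rectangles gives
$$I(U;V\mid S)\ge c\sum_{X\times Y}\mu(X)\nu(Y)\operatorname{tr}\big(M^{\mathsf T}H_XMH_Y\big),\tag{7}$$
where $M$ depends on the rectangle.

**Step 2: restriction to the diffuse sets.** Let $X'\coloneqq X\cap G$ and $Y'\coloneqq Y\cap G'$, and drop the rectangles for which either is empty. Second moments are smallest about the mean, so $\mu(X)H_X\succeq\mu(X')H_{X'}$, and similarly for $Y$. The trace in (7) is monotone in each of its two positive semidefinite arguments. Thus, (7) remains true with $X',Y'$ in place of $X,Y$ and with the same $M$.

**Step 3: volume.** Put $H\coloneqq H_{X'}+\delta^2\mathrm{Id}$ and $H'\coloneqq H_{Y'}+\delta^2\mathrm{Id}$. Under $\mu(\cdot\mid X')$, the quadratic form $H^{-1}$, evaluated at $x$ minus its mean, has expectation at most $k$. By Markov's inequality, the ellipsoid on which it is at most $2k$ carries at least half of the mass of $X'$.

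The semi-axes of this ellipsoid are at least $\delta$. It is therefore covered by $C\sqrt{\det H}\,\delta^{-k}$ balls of radius $\delta$. Diffuseness, and the same argument for $Y'$, give
$$\mu(X')\le CK\sqrt{\det H},\qquad\nu(Y')\le CK\sqrt{\det H'}.$$

The matrix $M^{\mathsf T}HMH'$ is a product of two positive definite matrices, so its eigenvalues are positive. Put $z\coloneqq\mu(X')\nu(Y')$. The inequality of arithmetic and geometric means yields
$$\begin{aligned}\operatorname{tr}\big(M^{\mathsf T}H_{X'}MH_{Y'}\big)&\ge\operatorname{tr}\big(M^{\mathsf T}HMH'\big)-C\delta^2\\&\ge k\big((\det M)^2\det H\det H'\big)^{1/k}-C\delta^2\\&\ge c\,(z/K^2)^{2/k}-C\delta^2 .\end{aligned}$$

**Step 4: summation.** There are at most $N$ numbers $z$, and their sum is $\omega\coloneqq\mu(G)\nu(G')\le1$. By convexity,
$$\sum z^{1+2/k}\ge\omega^{1+2/k}N^{-2/k}\ge\omega^3N^{-2/k}.$$
Combining this with Steps 2 and 3 proves the lemma. □

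### D.3 Information Lost per Token

The losses at different positions cannot simply be added, since one long-range dependence could be counted many times. We control this with
$$\phi_\ell\coloneqq\sup\big\{h(A_{\gamma\beta}\mathbf 1,A_{\gamma\beta'}\mathbf 1)\ \big|\ \gamma\in\Sigma^\ell,\ \beta,\beta'\in\Sigma^*\big\}\le2b\chi^\ell .$$

**Definition D.2.** An HMM is *$(\ell,K,\delta)$-spread* if, for every $t\ge\ell$ and each $z\in\{x,y\}$, some $G\subseteq\Sigma^t$ with $p(G)\ge1/2$ is $(K,\delta)$-diffuse for $(p,z)$.

**Proposition D.1.** *Let $A$ be $(\ell,K,\delta)$-spread, with $\ell\ge1$ and $\delta\le1$, and put $s\coloneqq(1-\tau)^\ell$. Every language model $\mathbb Q$ realised by an unambiguous transducer with at most $N$ states satisfies*
$$\mathcal L(\mathbb P_{A,\tau},\mathbb Q)\ge\frac{s}{\ell}\Big(c\,s^3(K^2N)^{-2/k}-C\delta^2-C\phi_\ell\Big).$$

*Proof.* Write $\mathbb P\coloneqq\mathbb P_{A,\tau}$. We may assume that the loss is finite, so that every word $\alpha$ has exactly one successful run. Let $S_t$ be its state after $t$ letters. Put $Z_0\coloneqq S_0$ and $Z_t\coloneqq(\alpha_t,S_t)$ for $1\le t\le|\alpha|$. For $t>|\alpha|$, put $S_t=Z_t\coloneqq\bot$. Finally, let $W_t\coloneqq(Z_{t+1},\dots,Z_{t+\ell})$. All mutual informations below are taken under $\mathbb P$.

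**Step 1: the chain rule.** By unambiguity, the $\mathbb Q$-probability of an initial segment of a run is its weight times the total weight of the accepting continuations from its last state. Hence, under $\mathbb Q$, the law of $Z_{>t}$ given $Z_{\le t}$ depends only on $S_t$.

Let $D_j$ be the $\mathbb P$-expected divergence between the laws of $Z_j$ given $Z_{<j}$ under $\mathbb P$ and under $\mathbb Q$. The chain rule gives $\sum_jD_j\le D(\mathbb P\,\|\,\mathbb Q)$ and
$$\sum_{j=t+1}^{t+\ell}D_j=\mathbb E\,D\big(\mathbb P(W_t\mid Z_{\le t})\,\big\|\,\mathbb Q(W_t\mid S_t)\big)\ge I(Z_{\le t};W_t\mid S_t).$$
The inequality holds because, among the laws that depend only on $S_t$, the expected divergence is minimised by $\mathbb P(W_t\mid S_t)$. Summing over $t$, we obtain
$$\ell\,D(\mathbb P\,\|\,\mathbb Q)\ge\sum_{t\ge\ell}I(Z_{\le t};W_t\mid S_t).\tag{8}$$

**Step 2: one position.** Fix $t\ge\ell$ and condition on $|\alpha|\ge t$. This is the event $S_t\ne\bot$, which has probability $(1-\tau)^t$. By (1), the pair $(U,V)\coloneqq(\alpha_{\le t},\alpha_{>t})$ then has the law $J$ of Lemma D.1.

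The event $S_t=q$ is a rectangle. It requires that $U$ labels a path from an initial state to $q$, and that $V$ labels a path from $q$ to a final state. On a non-empty rectangle, both paths are unique. Thus, given $S_t$, the variables $U$ and $Z_{\le t}$ determine each other, and $W_t$ is a function of $V$.

Let $G\subseteq\Sigma^t$ be the diffuse set for $x$. Let $G'$ be the union of the diffuse sets for $y$ over all lengths at least $\ell$. Then $G'$ is $(K,\delta)$-diffuse for $(\mathbb P,y)$ and $\mathbb P(G')\ge s/2$. By Lemma D.1,
$$I(U;V\mid S_t)\ge c\,s^3(K^2N)^{-2/k}-C\delta^2 .$$

**Step 3: the distant future.** We have
$$I(U;V\mid S_t)=I(U;W_t\mid S_t)+I(U;V\mid S_t,W_t).$$
Given $S_t$ and $W_t$, the pair $(U,V)$ again ranges over a rectangle. In it, either $V$ is fixed or its first $\ell$ letters are fixed. Let $J'$ be the conditional law. Lemma B.1, applied to the rows $x(\alpha)$ and the columns $A_\beta\mathbf 1$, gives
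$$J'(\alpha,\beta)\,J'(\alpha',\beta')\le e^{b\phi_\ell/2}\,J'(\alpha,\beta')\,J'(\alpha',\beta).$$
Summing over $\alpha'$ and $\beta'$ shows that $J'$ is at most $e^{b\phi_\ell/2}$ times the product of its marginals. Hence, $I(U;V\mid S_t,W_t)\le b\phi_\ell/2$.

Consequently, the $t$-th term of (8) is at least $(1-\tau)^t$ times the bracket in the statement. It remains to use $\sum_{t\ge\ell}(1-\tau)^t=s/\tau$. □

### D.4 Worst-Case Models

*Proof of Theorem 4.1.* Choose $s_0=s_0(d,\kappa)\in(0,1]$ so small that every vector in $u+[-s_0,s_0]^k$ is positive, with least entry at least $\sqrt\kappa$ times its greatest. For an integer $R\ge1$, consider the grid
$$\mathcal G\coloneqq u+\frac{s_0}{R}\{-R,\dots,R\}^k\subseteq\Delta .$$
Let $\Sigma\coloneqq\mathcal G\times\mathcal G$, and for a letter $(v,v')$ define
$$\big(A_{(v,v')}\big)_{ij}\coloneqq\frac{d\,v_i\,v'_j}{|\mathcal G|^2}.$$

The mean of $\mathcal G$ is $u$, so every entry of $\sum_aA_a$ is $1/d$. Thus, $A$ is a $\kappa$-positive HMM with $\pi=u$, and each single letter is uniformly distributed. Its matrices have rank one, so $\phi_1=0$.

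For a non-empty word, the forward belief is the second component of its last letter, and the backward belief is the first component of its first letter. Each is therefore uniform on $\mathcal G$. A ball of radius $\delta\coloneqq s_0/(3R)$ contains at most one grid point. Hence, $A$ is $(1,K,\delta)$-spread with $K\coloneqq(3/s_0)^k$.

For $\tau\le1/2$, Proposition D.1 now gives $\mathcal L\ge cN^{-2/k}-CR^{-2}$. Take $R\coloneqq\lceil C'N^{1/k}\rceil$ for a sufficiently large $C'=C'(d,\kappa)$. Then the loss is at least $\frac c2N^{-2/k}$, and $|\Sigma|=(2R+1)^{2k}=O(N^2)$. □

### D.5 Typical Models

Fix $d$ and $\Sigma$. The positive HMMs form an open subset of the affine space $\mathcal A$ of families of real matrices whose sum has unit row sums. Lebesgue measure refers to $\mathcal A$. From now on, constants may depend on the HMM under consideration.

Reversal is a smooth involution of the set of positive HMMs, so it preserves open sets and null sets. Direct substitution gives
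$$\big(\pi\tilde A_{\beta^\top}\big)_i=\pi_i\,(A_\beta\mathbf 1)_i .\tag{9}$$
Hence, the backward beliefs of $A$ are the forward beliefs of $\tilde A$, with the same probabilities.

The maps $f_a$ and their derivatives depend continuously on $A$, uniformly on $\Delta$. Therefore, $\sigma_a$ and $\Lambda_a$ are continuous, and richness is an open condition. If $|\Sigma|>2^k$, choose $\lambda$ with $|\Sigma|^{-1/k}<\lambda<1/2$ and let
$$A_a\coloneqq\frac{\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1u}{|\Sigma|}.$$
Then $\tilde A=A$, $\sigma_a=\Lambda_a=\lambda$ and $p_a=1/|\Sigma|$, so $A$ is rich. This particular model has independent letters and belongs to the exceptional null set of Theorem 4.2.

**Lemma D.2.** *For almost every forward-rich $A$, there is a constant $C_A$ such that, for all $t\ge\ell\ge1$ and independent $U,U'$ drawn from $p$ on $\Sigma^t$,*
$$\Pr\big(\|x(U)-x(U')\|\le2\cdot2^{-\ell}\big)\le C_A\,\ell^{k+2}\,2^{-k\ell}.$$

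*Proof.* **Step 1: truncation.** For a word $w$, put $\mu(w)\coloneqq uA_w\mathbf 1$ and $z(w)\coloneqq uA_w/\mu(w)$. Suppose that $w$ consists of the last $\ell$ letters of $U$. Since $\Lambda_a<1/2$ and $\Delta$ has diameter $\sqrt2$, we have $\|x(U)-z(w)\|\le\sqrt2\cdot2^{-\ell}$. By stationarity, $w$ has probability $p(w)\le d\,\mu(w)$. The probability in the statement is therefore at most $d^2E_\ell(A)$, where
$$E_\ell(A)\coloneqq\sum_{\substack{w,w'\in\Sigma^\ell\\ \|z(w)-z(w')\|\le5\cdot2^{-\ell}}}\mu(w)\,\mu(w').$$
It suffices to show that the Borel set $\mathcal B$ of forward-rich HMMs with $\sum_\ell\ell^{-k-2}2^{k\ell}E_\ell=\infty$ is null.

**Step 2: translations.** For $\theta=(\theta_a)_{a\in\Sigma}\in T^\Sigma$, viewed as a family of rows, put
$$A^\theta_a\coloneqq A_a+(A_a\mathbf 1)\theta_a .$$
Since $A_a^\theta\mathbf 1=A_a\mathbf 1$, this defines an action of $T^\Sigma$ on $\mathcal A$ by affine bijections. If $A$ and $A^\theta$ are positive, the belief updates of $A^\theta$ are $f_a+\theta_a$. So $p_a$, $\sigma_a$ and $\Lambda_a$ are unchanged.

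Fix a forward-rich $A$ and a closed cube $\Omega\subset T^\Sigma$, centred at $0$, on which $A^\theta$ stays positive. We shall prove that
$$\int_\Omega E_\ell(A^\theta)\,d\theta\le C\,\ell^k\,2^{-k\ell}.\tag{10}$$
By monotone convergence, (10) implies that $A^\theta\notin\mathcal B$ for almost every $\theta\in\Omega$. A countable cover then shows that $\{\theta\mid A^\theta\in\mathcal B\}$ is null for every $A\in\mathcal A$. By Fubini's theorem, $\{A\mid A^\theta\in\mathcal B\}$ is null for some $\theta$, and therefore $\mathcal B$ is null.

**Step 3: freezing the probabilities.** Divide each side of $\Omega$ into $\ell$ equal parts. Let $\Omega'$ be one of the resulting cubes, and let $\mu_0$ be the function $\mu$ at its centre. On $\Omega'$, each matrix entry varies by a factor of at most $1+C/\ell$. Hence, $\mu(w)\le C\mu_0(w)$ on $\Omega'$ for all $w\in\Sigma^\ell$.

**Step 4: one pair of words.** Let $w\ne w'$ in $\Sigma^\ell$ have the longest common suffix $\gamma$, so that $w=va\gamma$ and $w'=v'a'\gamma$ with $a\ne a'$. Put $\sigma_\gamma\coloneqq\prod_i\sigma_{\gamma_i}$, $p_\gamma\coloneqq\prod_ip_{\gamma_i}$ and $\Lambda\coloneqq\max_{e\in\Sigma}\Lambda_e<1/2$. Then
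$$\|z(w)-z(w')\|\ge\sigma_\gamma\,\|z(va)-z(v'a')\|.$$

Move within $\Omega$ by adding $\xi/2$ to $\theta_a$ and $-\xi/2$ to $\theta_{a'}$, where $\xi\in T$. By induction on the length of a word, every value of $z$ moves by at most $\|\xi\|/(2(1-\Lambda))$. Separating the last update, we see that $z(va)-z(v'a')$ moves by $\xi$ plus a vector of norm at most $\Lambda\|\xi\|/(1-\Lambda)$. It therefore moves by at least
$$\frac{1-2\Lambda}{1-\Lambda}\,\|\xi\| .$$

Consequently, on each $k$-dimensional affine slice in these directions, the parameters in $\Omega'$ with $\|z(w)-z(w')\|\le5\cdot2^{-\ell}$ form a set of diameter at most $C2^{-\ell}/\sigma_\gamma$. The side of $\Omega'$ has order $1/\ell$. By Fubini's theorem, these parameters occupy a fraction at most $C(\ell2^{-\ell}/\sigma_\gamma)^k$ of $\Omega'$.

**Step 5: summation.** The words in $\Sigma^\ell$ that end in $\gamma$ have total $\mu_0$-mass at most $p_\gamma$. Hence, the pairs $w\ne w'$ contribute to the average of $E_\ell(A^\theta)$ over $\Omega'$ at most
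$$C\,\ell^k2^{-k\ell}\sum_{\gamma\in\Sigma^*}p_\gamma^2\sigma_\gamma^{-k}=C\,\ell^k2^{-k\ell}\sum_{j\ge0}\Big(\sum_{a\in\Sigma}p_a^2\sigma_a^{-k}\Big)^j .$$
The series converges by forward-richness. The pairs $w=w'$ contribute at most $\big(\sum_ap_a^2\big)^\ell$. This is at most $2^{-k\ell}$, because $\sigma_a<1/2$ and $\sum_ap_a^2\sigma_a^{-k}<1$. Summing over the cubes $\Omega'$ proves (10). □

*Proof of Theorem 4.2.* For almost every rich $A$, Lemma D.2 applies to both $A$ and $\tilde A$. Let $C_A$ be the larger of the two constants. Given $\ell\ge1$, put $\delta\coloneqq2^{-\ell}$ and $K\coloneqq2C_A\ell^{k+2}$.

For $t\ge\ell$, let $G$ consist of the words $\alpha\in\Sigma^t$ such that
$$p\big(\{\alpha'\in\Sigma^t\mid\|x(\alpha)-x(\alpha')\|\le2\delta\}\big)\le K\delta^k .$$
By Markov's inequality, $p(G)\ge1/2$. If a ball of radius $\delta$ contains $x(\alpha)$ for some $\alpha\in G$, then it lies within distance $2\delta$ of $x(\alpha)$. Hence, $G$ is $(K,\delta)$-diffuse. By (9), the same argument applies to $y$, so $A$ is $(\ell,K,\delta)$-spread.

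Fix $\kappa$ such that $A$ is $\kappa$-positive, and let $q\coloneqq\max\{1/4,\chi\}<1$. Since $4(k+2)/k\le12$, Proposition D.1 gives, with $s=(1-\tau)^\ell$,
$$\mathcal L(\mathbb P_{A,\tau},\mathbb Q)\ge\frac s\ell\Big(c\,s^3\,\ell^{-12}N^{-2/k}-Cq^\ell\Big).$$

Choose $\tau_0\in(0,1/2]$ with $(1-\tau_0)^3\ge\sqrt q$. For $\tau\le\tau_0$, we then have $s^3\ge q^{\ell/2}$. Take $\ell\coloneqq\lceil C'\log N\rceil$, where $C'$ depends only on $A$ and is so large that, for all $N\ge2$,
$$Cq^{\ell/2}\le\tfrac c2\,\ell^{-12}N^{-2}.$$
The negative term in the bracket is then at most half of the positive one. Hence, the loss is at least $\frac c2\,s^4\ell^{-13}N^{-2/k}$. Finally, $\ell=O(\log N)$ and $s^4\ge e^{-8\tau\ell}\ge N^{-C\tau}$, which proves the theorem. □
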